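# A Continuum of Regimes in Planted Clustering: Statistical Power versus Semidefinite Block Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In planted clustering, clusters of size $K$ are hidden among $n$ nodes, and edges appear with probability $p$ inside a cluster and $q<p$ elsewhere. Chen and Xu divided the parameters into four regimes and suggested that polynomial-time algorithms form a finer spectrum of statistical power. We determine such a spectrum for convex relaxations of the Maximum Likelihood Estimator (MLE). We allow arbitrary auxiliary variables and graph-independent semidefinite constraints of size at most $b$, and ask when the true clustering is the optimum. Let $\mathsf{snr}=(p-q)^2/p$ and $b^*=n^2/(K^2\mathsf{snr})$. Assume that $p/q$ is bounded, $p$ is bounded away from $1$, $K\le n^{1-\varepsilon}$ and $1/K\le\mathsf{snr}\le n^{-\varepsilon}$. We prove that with high probability (1) every polynomial-size relaxation with $b\le n^{-\varepsilon}b^*$ fails, and (2) an explicit relaxation succeeds when $b^*\log n\ll b\le n$. The results are unconditional and allow any number of clusters. Thus every increase in the exponent of $b$, up to $b=n$, adds statistical power. Linear and second-order cone relaxations of polynomial size fail even where counting common neighbors succeeds.

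## 1 Introduction

We work in the five-parameter model of Chen and Xu [1].

**Definition 1 (Planted Clustering).** Among $n$ nodes there are $r=n_1/K\ge1$ disjoint clusters $C_1^*,\dots,C_r^*$ of size $K$, placed uniformly at random. The other $n-n_1$ nodes are called isolated. Edges are independent, with probability $p$ within a cluster and $q<p$ for all other pairs. The cluster matrix $Y^*$ has $Y^*_{ij}=1$ if some cluster contains both $i$ and $j$, and $Y^*_{ij}=0$ otherwise. The task is to recover $Y^*$ from the adjacency matrix $A$.

The MLE maximizes $\mathrm{val}(Y)=\sum_{i<j}A_{ij}Y_{ij}$ over the set $\mathcal Y$ of all cluster matrices. Chen and Xu compared it with one convex relaxation and one counting algorithm, which gave their impossible, hard, easy and simple regimes. Their two polynomial-time algorithms have different thresholds, and they took this as a sign of a finer spectrum inside polynomial time.

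To establish such a spectrum one needs a measure of complexity, and a converse for every method of a given complexity. For convex programs a natural measure is the dimension of the largest semidefinite constraint.

**Definition 2 (Relaxation).** An *$(m,b)$-relaxation* is a set
$$\mathcal C=\Phi\big(\mathcal L\cap(\mathbb S_+^{b_1}\times\dots\times\mathbb S_+^{b_m})\big)\supseteq\mathcal Y,\qquad b_1,\dots,b_m\le b.$$
Here $\mathbb S^k_+$ is the cone of $k\times k$ positive semidefinite matrices, $\mathcal L$ is an affine subspace and $\Phi$ is an affine map. The set may depend on the model parameters, but not on $A$. It is *tight* if $Y^*$ is the unique maximizer of $\mathrm{val}$ over $\mathcal C$.

Linear programs have $b=1$, second-order cone programs can be written with $b=2$, and the convexified MLE of [1] has $b=O(n)$. We place no restriction on symmetry or on the size of the coefficients.

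### 1.1 A Continuum of Regimes

Put
$$\mathsf{snr}=\frac{(p-q)^2}{p},\qquad b^*=\frac{n^2}{K^2\,\mathsf{snr}}.$$
Consider first the scaling $p=2q=\Theta(n^{-\alpha})$ and $K=\Theta(n^\beta)$ of [1], with $0<\alpha<\beta<1$. Then $b^*=\Theta(n^{2+\alpha-2\beta})$, and each block size $b$ has its own phase transition.

- **The Loose Regime:** $b\le n^{-\varepsilon}b^*$. With high probability, any given relaxation with polynomially many blocks of size $b$ prefers some other point to $Y^*$.

- **The Tight Regime:** $b^*\log n\ll b\le n$. A relaxation with $O(n^2)$ blocks of size at most $b$ recovers $Y^*$ with high probability.

Table 1 places these transitions in the diagram of [1].

*Table 1: The critical block size, up to $n^{o(1)}$ factors, for $p=2q=\Theta(n^{-\alpha})$ and $K=\Theta(n^\beta)$.*

| Regime of [1] | Parameters | Range of $b^*$ | Blocks of size $b^*$ are |
|---|---|---|---|
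| Simple | $\frac12+\alpha<\beta<1$ | $n^{\alpha}$ to $n^{3/2-\beta}$ | necessary and sufficient |
| Easy | $\frac{1+\alpha}2<\beta<\min\{\frac12+\alpha,1\}$ | $n^{3/2-\beta}$ to $n$ | necessary and sufficient |
| Hard | $\alpha<\beta<\frac{1+\alpha}2$ | above $n$ | necessary |

**General results** Theorem 1 states the converse for general $p,q,K,r$, with $p/q$ bounded, $p$ bounded away from $1$, and polynomially small $\mathsf{snr}$. It requires either $K\le n^{1-\varepsilon}$ or $p-q\le n^{-\varepsilon}p$. In the latter case it rules out as many as $\exp(n^c)$ blocks. Theorem 2 gives achievability for all $p>q$.

**Summary** Under these assumptions, polynomial-size relaxations with $b\le n$ obey the tradeoff
$$b\times\mathsf{snr}\approx(n/K)^2.$$
The spectral barrier of [1] is its endpoint $b=n$. Adding polynomially many small blocks does not move the threshold exponent.

### 1.2 Related Work

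**Relaxations of planted models** Success and failure conditions are known for particular semidefinite programs [1, 2] and linear programs [3]. Chandrasekaran and Jordan [4] proposed trading signal strength against the tightness of a relaxation. Sum-of-squares lower bounds [5, 6] concern one hierarchy, in regimes believed to be hard. Our converse also applies in the easy regime, where an $n\times n$ semidefinite program succeeds.

**Extended formulations** Lee, Raghavendra and Steurer [7] proved worst-case size lower bounds for general semidefinite relaxations, and exponential bounds have recently been obtained [8, 9, 10]. Brown-Cohen and Raghavendra [11] treat general linear relaxations of random constraint satisfaction problems. Bounds on total semidefinite size do not distinguish one large block from many small ones.

Block size is studied in [12, 13, 14, 15]. The closest work is that of Song and Parrilo [15], who show that approximating the semidefinite cone by much smaller cones takes exponentially many of them. Our converse concerns any relaxation of the discrete set $\mathcal Y$, at a single vertex and in a random direction.

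**Techniques** Several ingredients are borrowed.

- The moments (6) are analogues of those in [16, 17]. Those are known to lose positive semidefiniteness before the spectral threshold (see [5]). Our main step, Lemma 3, shows that (6) stays almost positive on any *fixed subspace* of dimension below $b^*$.
- Approximating smoothed positive semidefinite functions by low-degree squares is the approach of [7] and its successors. We prove the version we need in Lemma 1 and claim no priority for it.
- Lemma 2 iterates a matrix moment inequality as in [18].
- The rescaling in Section 4.6 is in the spirit of [19], and Section 5 adapts the analysis of [1].

### 1.3 Preliminaries

With high probability (w.h.p.) means with probability at least $1-n^{-c}$ for large $n$. The constants $c,C>0$ may depend on $\varepsilon$ and on $C_0$ below. For a matrix, $\|\cdot\|$ is the spectral norm and $\lambda^-(\cdot)=\max\{0,-\lambda_{\min}(\cdot)\}$. The function $\lambda^-$ is subadditive. For a random variable, $\|\cdot\|_t$ is the $L^t$ norm.

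Besides the Chernoff bound and the scalar and matrix Bernstein inequalities, we use two results.

**Hypercontractivity** [20, Chapter 10]. If $f$ is a polynomial of degree $j$ in independent Bernoulli$(\rho)$ variables, $\rho\le1/2$ and $u\ge2$, then $\|f\|_u\le(u/\rho)^{j/2}\|f\|_2$.

**Matrix Rosenthal inequality** ([21, Theorem A.1], after symmetrization and dilation). Let $g_e$ be independent and centered, with $\mathbb Eg_e^2\le v$ and $\|g_e\|_t\le\omega$, where $t\ge2$. For fixed matrices $M_e$ with at most $N$ rows and $N$ columns,
$$\Big(\mathbb E\big\|\textstyle\sum_e g_eM_e\big\|^t\Big)^{1/t}\le C(t+\log N)\Big[\sqrt v\,\big\|\sum_e M_eM_e^\top\big\|^{1/2}+\sqrt v\,\big\|\sum_e M_e^\top M_e\big\|^{1/2}+\omega\big(\sum_e\|M_e\|^t\big)^{1/t}\Big].\tag{1}$$

## 2 The Loose Regime

We begin with the parameters for which every relaxation fails.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and $C_0>1$. Suppose that $q<p\le\min\{C_0q,\,1-1/C_0\}$, $K\le n/2$, and*
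$$\frac1K\le\mathsf{snr}\le n^{-\varepsilon},\qquad b\le n^{-\varepsilon}\,b^*.\tag{2}$$
*There is $c=c(\varepsilon,C_0)>0$ with the following property. Suppose that either*

*(a) $p-q\le n^{-\varepsilon}p$ and $m\le\exp(n^c)$, or*

*(b) $K\le n^{1-\varepsilon}$ and $m\le n^{c\log n/\log\log n}$.*

*Then for every $(m,b)$-relaxation $\mathcal C$ and every $Y^*\in\mathcal Y$, w.h.p. some $Y\in\mathcal C$ has $\mathrm{val}(Y)>\mathrm{val}(Y^*)$.*

The condition $\mathsf{snr}\ge1/K$ only removes part of the impossible regime.

The theorem reflects a *dimension barrier*. We construct a signed distribution under which a random set of about $K$ nodes looks denser than a true cluster. Its negativity can be seen only by choosing a direction according to $A$, from a space of dimension about $b^*$. A smaller block has too few directions.

The theorem concerns tightness, which is the success criterion for the convexified MLE in [1]. It makes no claim about rounding, graph-dependent constraints, or constant $\mathsf{snr}$ such as planted clique. In the hard regime it excludes only the block sizes in (2).

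## 3 The Tight Regime and a Blockwise Algorithm

The barrier is attained by checking positive semidefiniteness on principal submatrices.

**Algorithm 1 Blockwise Convexified MLE**

1. Split the nodes as evenly as possible into $T=\lceil n/\lfloor b/2\rfloor\rceil$ fixed parts $V_1,\dots,V_T$.
2. Maximize $\mathrm{val}(Y)$ over symmetric matrices $Y$ subject to
$$Y[V_s\cup V_t]\succeq0\ \ \forall s,t,\qquad 0\le Y_{ij}\le Y_{ii}\le1\ \ \forall i,j,\qquad \operatorname{Tr}Y=n_1,\qquad\sum_{i,j}Y_{ij}=n_1K.$$

This is an $(O(n^2),b)$-relaxation.

**Theorem 2.** *There is an absolute constant $c_1$ such that, for all $p>q$, Algorithm 1 is tight w.h.p. whenever $c_1b^*\log n\le b\le n$.*

Substituting exponents into the two theorems gives the spectrum.

**Corollary 3.** *Let $0<\alpha<\beta<1$ and $K=\Theta(n^\beta)$, with any $r$. Suppose either that $p=2q=\Theta(n^{-\alpha})$, or that $q\in(0,1)$ is fixed and $p-q=\Theta(n^{-\alpha/2})$. Put $\gamma^*=2+\alpha-2\beta$.*

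- *If $0\le\gamma<\gamma^*$, every $(n^{O(1)},n^\gamma)$-relaxation is w.h.p. not tight.*
- *If $\gamma^*<\gamma\le1$, Algorithm 1 with $b=\lfloor n^\gamma\rfloor$ is w.h.p. tight.*

The exponent $\gamma^*$ takes every value in $(0,1)$. Hence any two block exponents in $[0,1]$ are separated on an open set of parameters. Since $\gamma^*>0$, polynomial-size linear and second-order cone relaxations fail throughout this range, including the simple regime.

## 4 Proof of Theorem 1

We define a signed expectation $\tilde{\mathbb E}$ on sets of nodes and show that it almost preserves positive semidefiniteness in dimension $b$. We then apply it to the clusterings obtained by swapping a set into the first cluster.

### 4.1 Parameters

Fix $Y^*$ and take $n$ large. If $p-q>n^{-\varepsilon/3}p$, then (2) gives $p\le n^{-\varepsilon/3}$. After replacing $\varepsilon$ by $\varepsilon/3$, it therefore suffices to treat two cases.

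- **(W)** $p-q\le n^{-\varepsilon}p$. Set $L=\lfloor n^c\rfloor$, $t=L$ and $\Lambda=2$.
- **(S)** $p\le n^{-\varepsilon}$ and $K\le n^{1-\varepsilon}$. Set $L=\big\lfloor\frac{c\log^2n}{\log\log n}\big\rfloor$, $t=\big\lfloor\frac{\varepsilon\log n}{60\log\log n}\big\rfloor$ and $\Lambda=n^{\varepsilon/40}$.

We prove the conclusion for $m\le e^{L/10}$, which gives the theorem with a smaller $c$. Put
$$d=24L^3,\quad\rho=\frac K{30dn},\quad\sigma=3\rho,\quad\kappa=\frac{d^3(p-q)}p,\quad v=\kappa^2p=d^6\mathsf{snr},\quad\omega=\kappa p^{1/t}.$$
Choose $c$ small enough that $d^{40}\le n^\varepsilon$. By (2) we have $K\ge n^\varepsilon$, $\rho\ge1/n$, $b\le n^2=e^{o(L)}$ and $\sigma\sqrt{vb}\le d^2n^{-\varepsilon/2}$.

In case (W), $\omega\le\kappa\le d^3n^{-\varepsilon}$. In case (S), $\sigma\le n^{-\varepsilon}$, $d\le24\log^6n$ and $\omega\le d^3(\log n)^{-60}$. So in both cases
$$d^2\kappa p\le d^6\sqrt{\mathsf{snr}}\to0,\qquad\sigma\Lambda d\le\tfrac1{10},\qquad\omega\le\vartheta:=\frac1{12d^5},\qquad z:=\frac{\max\{\sigma\omega,\sigma\sqrt{vb}\}}\vartheta\le n^{-\varepsilon/4}.\tag{3}$$

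For a pair of nodes $e$, let $p_e=\mathbb EA_e$, $\bar A_e=A_e-p_e$ and $g_e=\kappa\bar A_e$. The $g_e$ are independent and centered, with
$$-\kappa p\le g_e\le\kappa,\qquad\mathbb Eg_e^2\le v\le\omega^2,\qquad\|g_e\|_t\le\omega.$$

### 4.2 The signed expectation

Let $V=[n]\setminus C_1^*$, and let $x\in\{0,1\}^V$ have independent Bernoulli$(\rho)$ coordinates. A function of $x$ has two expansions,
$$f=\sum_If_Ix^I=\sum_U\hat f(U)\chi_U,\qquad x^I=\prod_{i\in I}x_i,\qquad\chi_U=\prod_{i\in U}\frac{x_i-\rho}{\sqrt{\rho(1-\rho)}}.$$
They are related by
$$\sum_{I\supseteq U}\rho^{|I|}f_I=\Big(\frac\rho{1-\rho}\Big)^{|U|/2}\hat f(U).\tag{4}$$
Write $f^{=j}$ for the part of the second expansion with $|U|=j$.

Let $\Gamma(I)=\prod_{e\subseteq I}(1+g_e)$, which is positive. Let $G(U)$ be the sum of $\prod_{e\in B}g_e$ over all sets $B$ of pairs whose union is exactly $U$. Then $G(\emptyset)=1$ and $\Gamma(I)=\sum_{U\subseteq I}G(U)$. Define
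$$\tilde{\mathbb E}f=\sum_{|U|\le2d}\Big(\frac\rho{1-\rho}\Big)^{|U|/2}G(U)\hat f(U),\tag{5}$$
acting entrywise on matrices. This functional is linear, $\tilde{\mathbb E}1=1$, and by (4),
$$\tilde{\mathbb E}x^I=\rho^{|I|}\Gamma(I)\qquad(|I|\le2d).\tag{6}$$

The variables $G(U)$ are orthogonal. A set $B$ with union $U$ contains at least $|U|/2$ of at most $2d^2$ possible pairs, so $\mathbb EG(U)^2\le2(2d^2v)^{|U|/2}$. Hence
$$\mathbb E_A(\tilde{\mathbb E}f)^2\le2\sum_{j\le2d}\nu^j\|f^{=j}\|_2^2,\qquad\nu:=3\rho d\sqrt v.\tag{7}$$

### 4.3 Reduction to squares

Let $N_s$ be the noise operator that keeps each coordinate with probability $e^{-s}$ and resamples it otherwise. It multiplies $f^{=j}$ by $e^{-sj}$.

**Lemma 1.** *Let $Q(x)$ be $b\times b$ with $0\preceq Q(x)\preceq I$. Then $N_1Q=\sum_\ell\mathbf f_\ell^\top\mathbf f_\ell+R$, where the $\mathbf f_\ell$ are finitely many row vectors of polynomials of degree at most $d$, and*
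$$\sum_\ell\mathbb E|\mathbf f_\ell|^2\le b,\qquad\mathbb E\|R\|_F\le2e^{-L},\qquad\max_x\|R(x)\|_F\le n^{O(d)}.$$

*Proof.* Let $x^{(i)}$ be $x$ with coordinate $i$ resampled. The Dirichlet form of $N_s$ is
$$\mathcal E(F,F')=\tfrac12\sum_i\mathbb E\big\langle F(x)-F(x^{(i)}),\,F'(x)-F'(x^{(i)})\big\rangle,$$
and $\mathcal E(F,F)=\sum_jj\,\mathbb E\|F^{=j}\|_F^2$.

Suppose $0\preceq P(x)\preceq I$ has mass $M=\mathbb E\operatorname{Tr}P\ge e^{-L}$, and put $P_s=N_sP$. For $s>0$ all matrices $P_s(x)$ have the same range, on which we take logarithms. By Jensen's inequality, $\mathbb E\operatorname{Tr}P_s\log P_s$ lies in $[M\log(M/b),0]\subseteq[-2LM,0]$. Also
$$-\frac{d}{ds}\mathbb E\operatorname{Tr}P_s\log P_s=\mathcal E(P_s,\log P_s)\ge4\,\mathcal E(P_s^{1/2},P_s^{1/2}).$$
For the inequality, expand the two matrices in their eigenbases and use $(a-a')(\log a-\log a')\ge4(\sqrt a-\sqrt{a'})^2$. Thus for some $s\le1/(6L)$, the function $F=P_s^{1/2}$ has $\mathcal E(F,F)\le3L^2M$.

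Put $\eta=1/(12L^2)$ and $D=N_\eta F$. Then
$$N_{s+\eta}P=D^\top D+P'.$$
Here $P'$ is a conditional variance, so $0\preceq P'\preceq I$. Its mass is
$$\sum_j(1-e^{-2\eta j})\,\mathbb E\|F^{=j}\|_F^2\le2\eta\,\mathcal E(F,F)\le M/2.$$

Start from $P=Q$ and repeat on $P'$ until the mass is below $e^{-L}$. This takes at most $3L$ rounds, each using time at most $1/(3L)$. We obtain
$$N_1Q=\sum_\ell N_{s_\ell}(D_\ell^\top D_\ell)+P'',$$
where $s_\ell\ge0$, $P''\succeq0$ has mass below $e^{-L}$, and $\sum_\ell\mathbb E\|D_\ell\|_F^2\le b$.

Replace each $D_\ell$ by its part of degree at most $d$. The discarded part has $L^2$ norm at most $e^{-\eta d}\sqrt b=e^{-2L}\sqrt b$. So the sum changes by at most $6Lbe^{-2L}\le e^{-L}$ in expected Frobenius norm. The retained parts are bounded by $n^{O(d)}$, because $\rho\ge1/n$.

Finally, $N_{s_\ell}$ averages over ways of fixing some coordinates, and fixing coordinates does not increase degree. Splitting the resulting matrices into rows proves the lemma. ∎

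### 4.4 A random matrix on fixed subspaces

For disjoint $I,J$, let $G(I,J)$ be the sum of $\prod_{e\in B}g_e$ over all $B\subseteq I\times J$ that cover $I\cup J$. Thus $G(\emptyset,\emptyset)=1$, and $G(I,J)=0$ if exactly one set is empty. Put $\delta=1/(20d\Lambda)$.

**Lemma 2.** *Let $W_1,W_2\subseteq V$ be disjoint and $1\le a,a'\le d$. Let $\mathbf G$ have entries $G(I,J)$, indexed by the $a$-subsets of $W_1$ and the $a'$-subsets of $W_2$. For fixed orthogonal projections $\Pi,\Pi'$ of rank at most $b$, put $X=\sigma^{(a+a')/2}\|\Pi\mathbf G\Pi'\|$. Then*
$$\mathbb E(X-\delta^{a+a'})_+\le n^{-\varepsilon t/20}\,\delta^{a+a'}.$$

*Proof.* In orthonormal bases of the two ranges, the matrix is $\sum_{I,J}G(I,J)\phi_I\psi_J^\top$. Here $|\phi_I|\le1$, $\sum_I\phi_I\phi_I^\top\preceq I$ and $\sum_I|\phi_I|^2\le b$, and likewise for $\psi_J$.

*Decoupling.* Label the nodes of $W_1$ at random from $[a]$, and those of $W_2$ from $[a']$. Call $(I,J)$ rainbow if each set receives all of its labels. This has the same probability for all pairs, at least $e^{-a-a'}$. At the cost of a factor $e^{a+a'}$ in $L^t$, we may fix the labels and keep only rainbow pairs.

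Write these as $I=(i_1,\dots,i_a)$ and $J=(j_1,\dots,j_{a'})$. The matrix is then a sum over bipartite graphs $\mathcal P\subseteq[a]\times[a']$ without isolated vertices of
$$M_{\mathcal P}=\sum_{I,J}\Big(\prod_{(s,s')\in\mathcal P}g_{i_sj_{s'}}\Big)\phi_I\psi_J^\top.$$
If $\mathcal P$ has $k$ edges, then $k\ge(a+a')/2$. There are at most $d^{2k}$ such graphs.

*Iteration.* Different edges of $\mathcal P$ use disjoint sets of variables. Apply (1) to one edge at a time, conditionally on the others, and use Minkowski's inequality. All dimensions stay below $bn^{2d^2}$, so the prefactor in (1) is at most $d^3$.

The three terms of (1) turn the value $(i_s,j_{s'})$ of the edge into a column index, a row index, or a frozen index summed in $\ell^t$. The first two choices cost $\sqrt v$ and the third costs $\omega$. After $k$ steps there are $3^k$ terms. In each, the frozen indices take at most $n^{a+a'}$ consistent values.

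For each such value we are left with a deterministic block matrix. Its nonzero blocks are matrices $\phi_I\psi_J^\top$, and each $(I,J)$ occurs at most once. We bound its norm as follows.

- If every edge is frozen, there is one block and the norm is at most $1$.
- If there are no column edges, the squared norm is at most $\|\sum_{I,J}|\phi_I|^2\psi_J\psi_J^\top\|\le b$. The case of no row edges is symmetric.
- If both kinds occur and $a=1$, the node $i_1$ appears in both indices, so the matrix is block diagonal in $i_1$. Each diagonal block has Frobenius norm at most $\sqrt b$. The case $a'=1$ is symmetric.
- If both kinds occur and $a,a'\ge2$, the Frobenius norm is at most $b$.

Since $\sqrt v\le\omega$, the product of the costs and the norm is at most $\omega^k$, or $\omega^{k-1}\sqrt{vb}$, or $\omega^{k-2}vb$. The last bound is needed only when $a+a'\ge4$.

After multiplication by $\sigma^{(a+a')/2}$, each of these is at most $\vartheta^kz^{(a+a')/2}$, by (3) and $k\ge(a+a')/2$. Therefore
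$$\|X\|_t\le\big(e\,n^{1/t}\sqrt z\big)^{a+a'}\sum_{k\ge1}(3d^5\vartheta)^k\le\big(\delta n^{-\varepsilon/40}\big)^{a+a'}.$$
The last step uses $d,\Lambda\le n^{\varepsilon/40}$ and $t\to\infty$. Now apply $\mathbb E(X-y)_+\le y(\|X\|_t/y)^t$ with $y=\delta^{a+a'}$. ∎

### 4.5 Positivity in dimension $b$

**Lemma 3.** *Let $\mathbf f=(f^1,\dots,f^b)$ be polynomials of degree at most $d$ that do not depend on $A$. Then*
$$\mathbb E_A\,\lambda^-\big(\tilde{\mathbb E}[\mathbf f^\top\mathbf f]\big)\le e^{-L}\,\mathbb E|\mathbf f|^2.$$

*Proof.* Let $f=\sum_ku_kf^k$ for an arbitrary unit vector $u$, which may depend on $A$.

*Step 1: an exact factorization.* By (6),
$$\tilde{\mathbb E}f^2=\sum_{I,J}f_If_J\,\rho^{|I\cup J|}\,\Gamma(I\cup J).$$
Expanding the factors between $I\setminus J$ and $J\setminus I$ gives
$$\Gamma(I\cup J)=\frac{\Gamma(I)\Gamma(J)}{\Gamma(I\cap J)}\sum_{I_0\subseteq I\setminus J,\ J_0\subseteq J\setminus I}G(I_0,J_0).$$

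Color the nodes of $V$ independently and uniformly, with color classes $W_0,W_1,W_2$. Consider the event that $I_0\subseteq W_1$, $J_0\subseteq W_2$, and the rest of $I\cup J$ lies in $W_0$. It has probability $3^{-|I\cup J|}$. We insert its indicator and replace $\rho$ by $\sigma=3\rho$.

For sets of size at most $d$, define
$$w(U)=\sum_{U'\subseteq U}\frac{(-\sigma)^{|U\setminus U'|}}{\Gamma(U')},\qquad F(H)=\sum_{I\supseteq H,\ I\setminus H\subseteq W_0}\sigma^{|I\setminus H|}f_I\,\Gamma(I),$$
and put $F(H)=0$ for larger $H$. Möbius inversion gives $\sigma^{-|Z|}/\Gamma(Z)=\sum_{U\subseteq Z}\sigma^{-|U|}w(U)$. Applying this to $Z=I\cap J$ separates the sums over $I$ and $J$:
$$\tilde{\mathbb E}f^2=\mathbb E_{\rm col}\sum_{U\subseteq W_0}\sigma^{|U|}w(U)\sum_{I_0\subseteq W_1,\,J_0\subseteq W_2}\sigma^{|I_0|+|J_0|}\,G(I_0,J_0)\,F(U\cup I_0)\,F(U\cup J_0).\tag{8}$$

The value $F(H)$ does not depend on the colors inside $H$. Put $S_H=\rho^{|H|}\mathbb E_{\rm col}F(H)^2$. The terms of (8) with $I_0=J_0=\emptyset$ then sum to $\sum_Hw(H)S_H$.

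Let $\bar S_H$ be the sum of $S_H$ over $f=f^1,\dots,f^b$. It does not depend on $u$, and $S_H\le\bar S_H$ by Cauchy–Schwarz.

*Step 2: the weights.* Always $|w(H)|\le(1+\sigma)^d(1-\kappa p)^{-d^2}\le2$. Call $H$ *good* if
$$\prod_{j\in H\setminus\{i\}}\max\{1,1+g_{ij}\}\le\Lambda\quad\text{for all }i\in H,$$
and *bad* otherwise. Subsets of good sets are good. For good $H$ and $Z\subseteq H$ we have $\Gamma(H)/\Gamma(H\setminus Z)\le\Lambda^{|Z|}$, and so
$$|w(H)\Gamma(H)-1|\le(1+\sigma\Lambda)^d-1\le\tfrac14.\tag{9}$$

*Step 3: the cross terms.* Fix the coloring, the set $U$, and sizes $|I_0|=a\ge1$ and $|J_0|=a'\ge1$. Consider the vectors
$$\xi=\big(\sigma^{a/2}F(U\cup I_0)\big)_{I_0},\qquad\zeta=\big(\sigma^{a'/2}F(U\cup J_0)\big)_{J_0}.$$
They are linear in $u$, so they lie in subspaces of dimension at most $b$. *These subspaces involve no edge between $W_1$ and $W_2$.* Lemma 2 therefore applies to them, conditionally on all other edges. The corresponding part of the inner sum in (8) has absolute value at most $X(|\xi|^2+|\zeta|^2)/2$, simultaneously for all $u$.

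Write $X\le\delta^{a+a'}+(X-\delta^{a+a'})_+$. Sum the first part over $U,a,a'$, average over colorings, and group terms by $H=U\cup I_0$ or $H=U\cup J_0$. The result is at most $\sum_Hw'(H)S_H$, where
$$w'(H)=\sum_{\emptyset\ne I_0\subseteq H}\delta^{|I_0|}\,|w(H\setminus I_0)|\le1.$$
For good $H$, (9) gives
$$w'(H)\le\frac{5}{4\Gamma(H)}\big((1+\delta\Lambda)^d-1\big)\le\frac3{4\Gamma(H)}\le w(H).$$

In the second part, bound each $F(H)^2$ by its sum over $f^1,\dots,f^b$. This gives a random variable $\mathcal X$ that does not depend on $u$. By Lemma 2 and the same grouping, $\mathbb E\mathcal X\le n^{-\varepsilon t/20}\sum_H\mathbb E\bar S_H$. We have shown
$$\lambda^-\big(\tilde{\mathbb E}[\mathbf f^\top\mathbf f]\big)\le3\sum_{H\text{ bad}}\bar S_H+\mathcal X.\tag{10}$$

*Step 4: bad sets are rare.* In case (W) there are none, since $(1+\kappa)^d\le2$.

In case (S), a bad $H$ contains a node with more than $s=\log\Lambda/\log(1+\kappa)$ neighbors in $H$, and $s\ge\varepsilon\log n/(800\log\log n)$. The ratio $F(H)/\Gamma(H)$ is independent of the edges inside $H$. Under the law tilted by $\Gamma(H)^2$, those edges are independent and have probability at most $p(1+\kappa)^2\le n^{-\varepsilon/2}/d$. Hence
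$$\mathbb E\big[\bar S_H\mathbf 1\{H\text{ bad}\}\big]\le d\,n^{-\varepsilon s/2}\,\mathbb E\bar S_H.$$

*Step 5: the total mass.* For a fixed $f$, averaging over the edges and colors gives
$$\sum_H\mathbb ES_H=\sum_{I,J}f_If_J\,\rho^{|I|+|J|}\,h(I\cap J),\qquad h(Z)=(\rho^{-1}+3)^{|Z|}\prod_{e\subseteq Z}(1+\mathbb Eg_e^2).$$
Write $h(Z)=\sum_{U\subseteq Z}h'(U)$. Möbius inversion gives $|h'(U)|\le2(\rho^{-1}+4)^{|U|}$. By (4),
$$\sum_H\mathbb ES_H=\sum_Uh'(U)\Big(\frac\rho{1-\rho}\Big)^{|U|}\hat f(U)^2\le2\Big(\frac{1+4\rho}{1-\rho}\Big)^d\mathbb Ef^2\le3\,\mathbb Ef^2.$$

So the expectation of (10) is at most $3n^{-\varepsilon t/20}\,\mathbb E|\mathbf f|^2$, plus $9dn^{-\varepsilon s/2}\,\mathbb E|\mathbf f|^2$ in case (S). For small enough $c$, the total is at most $e^{-L}\,\mathbb E|\mathbf f|^2$. ∎

**Lemma 4.** *Let $Q(x)$ be $b\times b$, not depending on $A$, with $0\preceq Q(x)\preceq I$. Then $\mathbb E_A\,\lambda^-(\tilde{\mathbb E}N_1Q)\le e^{-L/2}$.*

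*Proof.* Apply Lemma 1. By Lemma 3, the squares contribute at most $be^{-L}$.

Let $f$ be an entry of $R$, and put $u=d^2$ and $u'=u/(u-1)$. Then
$$\|f\|_{u'}\le\|f\|_1^{1/u'}\|f\|_\infty^{1/u}\le Ce^{-L}.$$
Hölder's inequality and hypercontractivity give $\|f^{=j}\|_2\le(u/\rho)^{j/2}\|f\|_{u'}$. Since $\nu u/\rho=3d^6\sqrt{\mathsf{snr}}\le1/2$, inequality (7) yields $\|\tilde{\mathbb E}f\|_2\le Ce^{-L}$. Thus $R$ contributes at most $Cbe^{-L}$, and $b=e^{o(L)}$. ∎

### 4.6 A feasible point that beats the truth

For $x\in\{0,1\}^V$, let $S=\{i:x_i=1\}$. If $|S|\le K$, exchange the $\ell$-th node of $S$ with the $\ell$-th node of $C_1^*$ for every $\ell\le|S|$. Let $Y(x)\in\mathcal Y$ be the resulting cluster matrix. If $|S|>K$, put $Y(x)=Y^*$. Define
$$\tilde Y=\tilde{\mathbb E}N_1Y,\qquad\Theta=dK^2(p-q).$$

**Lemma 5.** *W.h.p., $\mathrm{val}(\tilde Y)-\mathrm{val}(Y^*)\ge c'\Theta$ for a constant $c'>0$.*

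*Proof.* For each pair $e$, let $\Delta_e(x)=Y_e(x)-Y_e^*$. At most $2K$ nodes move, so $\sum_e\Delta_e^2\le4K^2$. Also $\sum_e\Delta_e=0$. Hence $\varphi=\sum_ep_e\Delta_e$ satisfies $|\varphi|\le4K^2(p-q)=4\Theta/d$. We have
$$\mathrm{val}(\tilde Y)-\mathrm{val}(Y^*)=\tilde{\mathbb E}N_1\varphi+\sum_e\bar A_e\,\tilde{\mathbb E}N_1\Delta_e.$$
By (7), the first term equals $\mathbb E\varphi\ge-4\Theta/d$ up to an error of $L^2$ norm $O(\sqrt\nu\,\Theta)$.

Split the second term according to $|U|$ in (5). Level $1$ vanishes. We use $\nu\le d^3n^{-\varepsilon/2}$ and $K\sqrt p\ge K\sqrt{\mathsf{snr}}\ge n^{\varepsilon/2}$.

*Level 0.* This is $\sum_e\bar A_e\mathbb E\Delta_e$. Its $L^2$ norm is at most $2K\sqrt p\le n^{-\varepsilon/2}\Theta$.

*Levels 3 and higher.* By Cauchy–Schwarz and (7), their total $L^1$ norm is at most
$$(n^2p)^{1/2}(8\nu^3K^2)^{1/2}\le d^2\sqrt\nu\,\Theta.$$

*Level 2.* This is $\sum_{e,e'}c_{ee'}\bar A_eg_{e'}$, where $c_{ee'}=\exp(-2)\frac\rho{1-\rho}\hat\Delta_e(e')$. Since $\sum c_{ee'}^2\le16\rho^2K^2$, its variance is at most $2v\sum c_{ee'}^2\le vK^2$. So its standard deviation is at most $d^2n^{-\varepsilon/2}\Theta$. Its mean is
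$$\exp(-2)\,\kappa\rho^2\sum_{\{i,j\}\subseteq V}p_{ij}(1-p_{ij})\,\mathbb E\,\partial_i\partial_jY_{ij},$$
where $\partial_i$ is the difference between the values at $x_i=1$ and $x_i=0$.

When $|S|\le K$, we have $Y_{ij}(x)=x_ix_j+Y^*_{ij}(1-x_i)(1-x_j)$. Thus $\partial_i\partial_jY_{ij}\ge1$ whenever $|S|\le K-2$. This event has probability at least $9/10$ by Markov's inequality, and $\partial_i\partial_jY_{ij}\ge-2$ always. Hence $\mathbb E\,\partial_i\partial_jY_{ij}\ge1/2$.

Since $|V|\ge n/2$ and $p_{ij}(1-p_{ij})\ge p/C_0^2$, the mean is at least a constant times $\kappa p\rho^2n^2=\Theta/900$. All the fluctuations above are $O(n^{-\varepsilon/8}\Theta)$ in $L^1$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* For each $Y\in\mathcal Y$, choose $Z(Y)=(Z_1(Y),\dots,Z_m(Y))\in\mathcal L$ with all blocks positive semidefinite and $\Phi(Z(Y))=Y$.

For each $j$, work on the sum of the ranges of the matrices $Z_j(Y)$. Let $\bar Z_j$ maximize the determinant over their convex hull. First-order optimality gives $\operatorname{Tr}(\bar Z_j^{-1}Z_j(Y))\le b$ for all $Y$. So Lemma 4 applies to
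$$Q_j(x)=b^{-1}\bar Z_j^{-1/2}Z_j(Y(x))\bar Z_j^{-1/2},$$
padded with zeros if necessary.

Let $\tilde Z=\tilde{\mathbb E}N_1[Z(Y(x))]$. This is an affine combination of the points $Z(Y)$, so $\tilde Z\in\mathcal L$ and $\Phi(\tilde Z)=\tilde Y$. By Lemma 4 and a union bound, with probability at least $1-me^{-L/6}\ge1-e^{-L/15}$,
$$\tilde Z_j\succeq-be^{-L/3}\bar Z_j\qquad\text{for all }j.$$

Average the $m$ convex combinations that define the $\bar Z_j$. This gives $Z^\circ\in\operatorname{conv}\{Z(Y)\}$ with $Z_j^\circ\succeq\bar Z_j/m$ for all $j$. Put $\theta=bme^{-L/3}\le e^{-L/5}$. Then $(1-\theta)\tilde Z+\theta Z^\circ$ lies in $\mathcal L$ and has positive semidefinite blocks, so its image $Y$ lies in $\mathcal C$.

By Lemma 5 and $\Theta\ge K^2\mathsf{snr}\ge1$, w.h.p.
$$\mathrm{val}(Y)-\mathrm{val}(Y^*)\ge(1-\theta)c'\Theta-\theta n^2>0.\qquad∎$$

## 5 Proof of Theorem 2

The hypothesis implies that $pb$ and $(Kb/n)\,\mathsf{snr}$ are both at least $c_1\log n$. There are $T\le4n/b$ parts, each of size between $b/8$ and $b/2$.

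Call the sets $C_k^*\cap V_s$ *cells*. Since $Y^*$ is uniform, w.h.p. every cell has at least $Kb/(16n)$ nodes. Condition on such a $Y^*$.

Let $W=A-\mathbb EA$, with blocks $W_{st}$ indexed by the parts. Let $P$ be the orthogonal projection onto the span of the cell indicators, and put $P^\perp=I-P$. Then $P$ is block diagonal with respect to the parts, and $P^\perp Y^*=0$.

Each nonzero entry of $PW$ is an average over a cell. For large $c_1$, the scalar and matrix Bernstein inequalities give, w.h.p.,
$$\max_{i,j}|(PW)_{ij}|\le\frac{p-q}{24},\qquad T\max_{s,t}\|W_{st}\|\le\frac{Cn}b\sqrt{pb\log n}\le\frac{K(p-q)}{12}.\tag{11}$$

Let $Y\ne Y^*$ be feasible, and put
$$\Delta=Y-Y^*,\qquad D=\sum_{i,j:\,Y^*_{ij}=1}(1-Y_{ij}).$$
The entries of $\Delta$ sum to zero, so $\sum_{i,j}|\Delta_{ij}|=2D>0$. The constraints $\operatorname{Tr}Y=n_1$ and $Y_{ij}\le Y_{ii}$ give
$$\sum_{i\text{ isolated}}Y_{ii}=\sum_{i\text{ clustered}}(1-Y_{ii})\le D/K.\tag{12}$$

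*The signal.* Accounting for the zero diagonal of $A$ by (12), we have $\langle\mathbb EA,\Delta\rangle\le-(p-q)D(1-1/K)$.

*The noise along the cells.* By (11), the entries of $W-P^\perp WP^\perp=PW+WP-PWP$ are at most $(p-q)/8$ in absolute value. Its inner product with $\Delta$ is therefore at most $(p-q)D/4$.

*The remaining noise.* This equals $\langle W,\hat Y\rangle$, where $\hat Y=P^\perp YP^\perp$. Each $\hat Y[V_s\cup V_t]$ is positive semidefinite, so $\hat Y_{st}$ has nuclear norm at most $(\operatorname{Tr}\hat Y_{ss}+\operatorname{Tr}\hat Y_{tt})/2$. Hence
$$\langle W,\hat Y\rangle\le T\max_{s,t}\|W_{st}\|\cdot\operatorname{Tr}\hat Y.$$

To bound the trace, fix a cell $B\subseteq C_k^*$ and any $j\in C_k^*$. The matrix $Y[B\cup\{j\}]$ is the Gram matrix of vectors $y_i$ of norm at most $1$. If $\bar y$ is their mean over $B$, then
$$\operatorname{Tr}\hat Y[B]=\sum_{i\in B}|y_i-\bar y|^2\le\sum_{i\in B}|y_i-y_j|^2\le2\sum_{i\in B}(1-Y_{ij}).$$
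Average over $j\in C_k^*$, sum over the cells, and add (12). This gives $\operatorname{Tr}\hat Y\le3D/K$. By (11), $\langle W,\hat Y\rangle\le(p-q)D/4$.

Adding the three bounds,
$$2\big(\mathrm{val}(Y)-\mathrm{val}(Y^*)\big)=\langle A,\Delta\rangle\le-(p-q)D\Big(\frac12-\frac1K\Big)<0.\qquad∎$$

## References

[1] Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR*, 2016. arXiv:1402.1267. Preliminary version in *ICML*, 2014.

[2] B. Hajek, Y. Wu and J. Xu. Semidefinite programs for exact recovery of a hidden community. *COLT*, 2016.

[3] A. Del Pia, A. Khajavirad and D. Kunisky. Linear programming and community detection. arXiv:2006.03213.

[4] V. Chandrasekaran and M. I. Jordan. Computational and statistical tradeoffs via convex relaxation. *PNAS*, 2013.

[5] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *FOCS*, 2016.

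[6] C. Jones, A. Potechin, G. Rajendran and J. Xu. Sum-of-squares lower bounds for densest $k$-subgraph. *STOC*, 2023.

[7] J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

[8] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

[9] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

[10] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, 2026.

[11] J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911.

[12] H. Fawzi and P. A. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. Preprint, 2013.

[13] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming*, 2019.

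[14] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Applied Algebra and Geometry*, 2019.

[15] D. Song and P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. *Mathematical Programming*, 2023.

[16] U. Feige and R. Krauthgamer. The probable value of the Lovász–Schrijver relaxations for maximum independent set. *SIAM J. Computing*, 2003.

[17] R. Meka, A. Potechin and A. Wigderson. Sum-of-squares lower bounds for planted clique. *STOC*, 2015.

[18] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. *STOC*, 2025.

[19] J. Briët, D. Dadush and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 2015.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

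[21] R. Y. Chen, A. Gittens and J. A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference*, 2012.
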